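# MULTIOBJECTIVE STOPPING OF MARKOV CHAINS WITH SIGNED COSTS: A NECESSARY AND SUFFICIENT CONDITION FOR EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undiscounted optimal stopping of a Markov chain on a Borel space, over randomized stopping times and under any number of expectation constraints. Dufour and Piunovskiy proved that an optimal control exists for nonnegative costs and finitely many constraints. We determine how far the sign restriction can be relaxed. Fix an optional budget on a nonnegative running cost, and fix envelopes for the negative parts of the running and terminal costs, with finite expected totals for each control within the budget. We give a necessary and sufficient condition for every feasible problem within these envelopes to have an optimal control. Without a budget, it says that the stopped values of the terminal envelope are uniformly integrable, and that the chain almost surely visits only finitely many distinct states where this envelope exceeds any given positive level. The proof rests on a complete description of the occupation measures of stopping times, finite or not. This also yields a linear program that, under the same condition, is solvable and equivalent to the stopping problem.

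*Keywords:* Optimal stopping; constrained control; signed costs; occupation measure; linear program; filling scheme

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60J05, 90C40

## 1. Introduction

This paper determines when constrained stopping problems for a Markov chain are solvable if the costs may take either sign. The starting point is the work of Dufour and Piunovskiy [6], which followed the finite-state analysis of Horiguchi [9]. They study a primal linear program (PLP) whose variables solve the balance equation for the occupation measures of a stopping time. Their main result [6, Theorem 5.1] assumes nonnegative costs, finitely many constraints, and a feasible control of finite cost. It states that both the PLP and the stopping problem have optimal solutions. Nonnegativity makes the criteria lower semicontinuous. It also neutralizes the *phantom* solutions of the balance equation, which no control generates. However, it excludes every problem in which one is paid for stopping.

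Later work has mostly concerned general Markov decision processes. Nonnegative models are treated in [5] and [13]. Signed costs are allowed in [7] and [4], but there an optimal policy is obtained on the assumption that the associated program has an optimal solution. Moreover, [4] requires the rewards to be bounded over all feasible variables of its program, which fails even for stopping a one-state chain with a positive reward (Example 4.1). For absorbing models, [8] describes the phantom solutions through invariant measures and relates compactness to uniform absorption. The recent paper [11] obtains optimal policies with finitely many randomizations, for rewards bounded above and under convergence conditions. Existence theorems with rewards typically require that little can be earned late. In classical stopping theory with zero payoff at infinity, for instance, one assumes that the reward has an integrable supremum and tends to zero along the path; see [15]. Hypotheses of this kind fail for recurrent chains.

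We replace such hypotheses by an exact criterion. Let $q$ and $g$ bound the running and terminal rewards up to constant factors. Let the controls obey a budget on a running cost $\rho\ge0$, where $\rho=0$ is allowed, and suppose that each of them collects a finite expected total of $q$ and $g$. Theorem 5.1 shows that every feasible problem in this class, with an arbitrary family of constraints, has an optimal control *if and only if* four conditions hold. Two are uniform integrability requirements. The third says that a path of finite total $\rho$-cost visits only finitely many *distinct* states of $\{g>\varepsilon\}$, however often it returns to them. The fourth excludes certain invariant measures on recurrent sets that the initial distribution does not charge. The case $q=g=\rho=0$ contains [6, Theorem 5.1]. To our knowledge, the criterion is new even for unconstrained problems.

The main step is Theorem 3.1, which identifies all pairs of occupation measures of an arbitrary chain, including those that are not $\sigma$-finite. It extends to this setting the description of stopping rules for finite irreducible chains in [12], and it parallels [8, Theorem 3.6] without assuming absorption. Several tools are classical: the Hopf decomposition [10], the filling scheme of Chacon and Ornstein [2] in the form given by Rost [14], a convex compactness lemma of Delbaen and Schachermayer [3], and an inequality of Simons [16], used here as in the proof of James's theorem. Embedding theorems were applied to constrained stopping of one-dimensional continuous processes in [1].

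Section 2 formulates the problem and the criterion. Section 3 describes the occupation measures and the linear program. Section 4 contains examples, and Section 5 proves the main theorem. The longer proofs are collected in Appendix A.

Throughout, $\mathbb N=\{0,1,\dots\}$, all sets and functions on the state space are measurable, measures may take the value $+\infty$, and $0\cdot\infty=0$. For a measure $\mu$, a kernel $S$ and a function $h$, we write $\mu(h)=\int h\,d\mu$, $\mu S=\int S(\cdot\mid x)\mu(dx)$ and $Sh(x)=\int h(y)S(dy\mid x)$.

## 2. Problem formulation

We first define the controls and the class of problems. We then split the state space into its transient and recurrent parts, which allows us to state the criterion.

### 2.1. Optimal stopping

Let $E$ be a Borel space, $S$ a stochastic kernel on $E$, and $\nu$ a probability measure on $E$. We write $\mathrm P_x$ and $\mathrm P_\nu$ for the laws of the chain, and $\sigma_B=\inf\{t\ge0:x_t\in B\}$. The controls are those of [6].

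**Definition 2.1.** A *control* $\lambda$ consists of a filtered probability space $(\Omega,\mathcal F,\mathrm Q,\{\mathcal F_t\})$, an $\{\mathcal F_t\}$-Markov chain $\{x_t\}$ with kernel $S$ and initial law $\nu$, and an $\{\mathcal F_t\}$-stopping time $\tau\le\infty$. It *generates* the running and stopped occupation measures
$$\mu_o^\lambda(B)=\sum_{t\ge0}\mathrm Q[x_t\in B,\ t<\tau],\qquad \mu_\tau^\lambda(B)=\mathrm Q[x_\tau\in B,\ \tau<\infty].$$

Choosing one of countably many controls at random before time $0$ gives a control, called a *mixture*. It generates the corresponding convex combination of the measures. A *Markov rule* stops at time $t$ with probability $p_t(x_t)$, using independent coins. It is *stationary* if $p_t$ does not depend on $t$.

Fix functions $\rho,q,g:E\to[0,\infty)$ and a number $K\in(0,\infty)$. Let $\Lambda_K$ be the class of controls with $\mu_o^\lambda(\rho)\le K$. When $\rho=0$, it contains all controls.

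**Condition 2.1.** *For every $\lambda\in\Lambda_K$, $\mu_o^\lambda(q)+\mu_\tau^\lambda(g)<\infty$.*

Under this condition the sum is bounded over $\Lambda_K$. Otherwise, mixing controls with sums at least $4^k$, with weights $2^{-k}$, would violate it.

Let $\mathcal I$ be an index set of any cardinality, with $0\notin\mathcal I$. For $i\in\mathcal I\cup\{0\}$, let $r_i,R_i:E\to(-\infty,\infty]$ satisfy
$$r_i\ge-\kappa_iq,\qquad R_i\ge-\kappa_ig$$
for some constant $\kappa_i\ge0$. Under Condition 2.1, the criteria
$$J_i(\lambda)=\mathrm E_{\mathrm Q}\Big[\sum_{t<\tau}r_i(x_t)+\mathbf 1_{\{\tau<\infty\}}R_i(x_\tau)\Big]=\mu_o^\lambda(r_i)+\mu_\tau^\lambda(R_i)$$
are well defined and bounded below on $\Lambda_K$. Given real numbers $j_i$, the problem is
$$\text{minimize }J_0(\lambda)\text{ over }\lambda\in\Lambda_K\text{ subject to }J_i(\lambda)\le j_i\text{ for all }i\in\mathcal I.\tag{P}$$
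The phrase "every problem (P)" refers to all choices of $\mathcal I,r_i,R_i,j_i$, with $(S,\nu,\rho,K,q,g)$ fixed. Equality constraints are included when $|r_i|\le\kappa_iq$ and $|R_i|\le\kappa_ig$.

### 2.2. Decomposition of the state space

As in [4], set $m=\sum_{t\ge0}2^{-t-1}\nu S^t$. Then $mS\le2m$, and the chain almost surely avoids each $m$-null set. From now on, relations between functions or sets hold up to $m$-null sets, and $\int z$ means $\int z\,dm$.

Since $m$ is finite, every measure $\mu\ll m$, whether $\sigma$-finite or not, has a $[0,\infty]$-valued density. Let $u$ be the density of $\nu$. For $z:E\to[0,\infty]$, let $Tz$ be the density of $(zm)S$, and put $Gz=\sum_{t\ge0}T^tz$. Thus $\int(Tz)h=\int z\,Sh$ for $h\ge0$. The operator $T$ is additive and commutes with increasing limits, so $T(\liminf z_k)\le\liminf Tz_k$.

A set $A$ is *absorbing* if $S(A\mid x)=1$ for almost all $x\in A$. The smallest absorbing set containing $\{z>0\}$ is $[z]=\{Gz>0\}$, and $[u]=E$. Define
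$$C=\{Gu=\infty\},\qquad D=E\setminus C,\qquad \mathcal H=\{h\ge0\text{ bounded}:Sh\le h\}.$$
The next lemma collects standard facts about the Hopf decomposition; see [10, Chapter 3].

**Lemma 2.1.** *Let $z:E\to[0,\infty]$.*

(a) *If $Tz\le z+\varphi$ for a finite function $\varphi$, then $\{z=\infty\}$ is absorbing. In particular, $C$ is absorbing.*

(b) *If $h\in\mathcal H$, then $S(\{y:h(y)=h(x)\}\mid x)=1$ for almost all $x\in C$. If $A\subset C$ is absorbing, so is $C\setminus A$.*

(c) *$Gz=\infty$ on $C\cap[z]$.*

(d) *If $z=0$ on $D$ and $Tz\le z$, then $Tz=z$.*

*Proof.* See Appendix A.

The *inflow* of a function $f\ge0$ is
$$w=\mathbf 1_C\big(u+T(f\mathbf 1_D)\big).\tag{2.1}$$
Suppose that $f$ is the density of $\mu_o^\lambda$. Since $C$ is absorbing, $wm$ is then the law of $x_{\sigma_C}$ on the event $\{\sigma_C\le\tau,\ \sigma_C<\infty\}$. Consequently,
$$\mu_o^\lambda(C\setminus[w])=\mu_\tau^\lambda(C\setminus[w])=0.\tag{2.2}$$

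**Definition 2.2.** A measure $\gamma\ll m$ is *hidden* if $\gamma S=\gamma$ and $\gamma$ is carried by an absorbing set $A\subset C$ with $\nu(A)=0$.

**Condition 2.2.**

(C1) *$\sup\{\mu_o^\lambda(q\mathbf 1_B):\lambda\in\Lambda_K,\ m(B)\le\delta\}\to0$ as $\delta\downarrow0$.*

(C2) *$\sup_{\lambda\in\Lambda_K}\mu_\tau^\lambda(g\mathbf 1_{\{g>L\}})\to0$ as $L\to\infty$.*

(C3) *For each $\varepsilon>0$, the set of states $\{x_t:t\in\mathbb N\}\cap\{g>\varepsilon\}$ is finite $\mathrm P_\nu$-almost surely on $\{\sum_t\rho(x_t)<\infty\}$.*

(C4) *Every hidden measure $\gamma$ with $\gamma(\rho)<\infty$ satisfies $\gamma(q)=0$.*

## 3. Convex analytic approach

In this section we add two families of linear inequalities to the balance equation of [6]. We show that hidden measures are the only remaining source of phantom solutions, and we deduce that the resulting program is exact under (C4).

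Let $\mathcal A$ be the set of pairs of measures $(\mu_o,\mu_\tau)$ such that
$$\mu_o+\mu_\tau=\nu+\mu_oS,\tag{3.1}$$
$$\mu_o\le\sum_{t\ge0}\nu S^t,\qquad \mu_\tau(h)\le\nu(h)\quad\text{for all }h\in\mathcal H.\tag{3.2}$$
The inequalities involving $\mathcal H$ are those of Rost [14]. Every generated pair lies in $\mathcal A$, by the Markov property and optional stopping. Both measures of a pair in $\mathcal A$ are absolutely continuous with respect to $m$. We call their densities $f$ and $\varphi$ the *running* and *stopped densities*.

The following lemma is the filling scheme of [2] and [14].

**Lemma 3.1.** *Let $v\ge0$ be integrable and let $\varphi:E\to[0,\infty]$. For the chain started from the measure $vm$, there is a Markov rule whose running and stopped densities $f^*,\varphi^*$ have the following properties.*

(a) *$\varphi^*\le\varphi$, and $f^*\le f$ for every $f\ge0$ with $f+\varphi\ge v+Tf$.*

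(b) *If $\int\varphi h\le\int vh$ for all $h\in\mathcal H$, then $\varphi^*=\varphi$.*

*Proof.* See Appendix A.

The next result is the key step. It assumes only an inequality on $C$, because this is all that Fatou's lemma will provide in Section 5.

**Proposition 3.1.** *Let $f,\varphi:E\to[0,\infty]$ satisfy*

(i) *$f+\varphi\ge u+Tf$, with equality on $D$;*

(ii) *$f\le Gu$, and $\int\varphi h\le\nu(h)$ for all $h\in\mathcal H$.*

*Let $w$ be the inflow of $f$ and put $C_0=C\setminus[w]$. Then some control has running density $f\mathbf 1_{E\setminus C_0}$ and stopped density $\varphi$, and the measure $f\mathbf 1_{C_0}m$ is hidden.*

*Proof.* See Appendix A.

**Theorem 3.1.** (a) *The set $\mathcal A$ consists exactly of the pairs $(\mu_o^\lambda+\gamma,\mu_\tau^\lambda)$, where $\lambda$ is a control and $\gamma$ is a hidden measure.*

(b) *A pair of measures is generated by a control if and only if it lies in $\mathcal A$ and $\mu_o(C\setminus[w])=0$, where $w$ is the inflow of its running density.*

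*Proof.* Adding a hidden measure to $\mu_o$ preserves (3.1). It also preserves (3.2), because $Gu=\infty$ on $C$. The remaining assertions follow from Proposition 3.1 and (2.2). ∎

The *amended PLP* is to minimize $\mu_o(r_0)+\mu_\tau(R_0)$ subject to
$$(\mu_o,\mu_\tau)\in\mathcal A,\qquad\mu_o(\rho)\le K,\qquad\mu_o(r_i)+\mu_\tau(R_i)\le j_i\quad(i\in\mathcal I).$$

**Corollary 3.1.** *Assume Condition 2.1 and (C4). For every $(\mu_o,\mu_\tau)\in\mathcal A$ with $\mu_o(\rho)\le K$, there is $\lambda\in\Lambda_K$ such that $J_i(\lambda)\le\mu_o(r_i)+\mu_\tau(R_i)$ for all $i\in\mathcal I\cup\{0\}$. Hence (P) and the amended PLP have the same value, and one has an optimal solution if and only if the other does.*

*Proof.* Write $\mu_o=\mu_o^\lambda+\gamma$ and $\mu_\tau=\mu_\tau^\lambda$ as in Theorem 3.1. Then $\lambda\in\Lambda_K$ and $\gamma(\rho)\le K$, so $\gamma(q)=0$. Therefore all the integrals are well defined, and $\gamma(r_i)\ge0$ for every $i$. ∎

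For nonnegative costs, the inequalities (3.2) are not needed.

**Corollary 3.2.** *For every pair of measures satisfying (3.1), there is a control with $\mu_o^\lambda\le\mu_o$ and $\mu_\tau^\lambda\le\mu_\tau$.*

*Proof.* For a measure $\mu$, put $\mu^a(B)=\inf\{\mu(B\setminus N):m(N)=0\}$. For countably many sets and measures, one null set attains all these infima. Hence $\mu^a$ is a measure and $\mu\mapsto\mu^a$ is additive. Moreover, $\mu^a$ is the largest measure below $\mu$ that is absolutely continuous with respect to $m$.

Let $f,\varphi$ be the densities of $\mu_o^a,\mu_\tau^a$. The measure $\nu+\mu_o^aS$ is absolutely continuous and lies below $\mu_o+\mu_\tau$. Thus $u+Tf\le f+\varphi$, and Lemma 3.1(a) applies with $v=u$. ∎

## 4. Examples

The examples below show why the program must be amended and what Condition 2.2 means in concrete models. By Theorem 5.1, that condition decides whether all feasible problems in the class are solvable.

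**Example 4.1.** Let $E$ be a single point, $\rho=q=r_0=0$, $g=1$ and $R_0=-1$. Conditions 2.1 and 2.2 hold. The pair $(\mu_o,\mu_\tau)=(\infty,c)$ solves (3.1) for every $c\ge0$. So the PLP of [6] has value $-\infty$, whereas the stopping problem has value $-1$.

Now add the constraint $\mathrm Q[\tau<\infty]\le\frac12$. An optimal control stops with probability exactly $\frac12$, which no stationary rule does.

**Example 4.2.** Let $E=\{a,b\}$, $\nu=\delta_a$, $S(\{b\}\mid\cdot)=1$, $\rho=q=\mathbf 1_{\{b\}}$, $g=0$ and $K=1$. Condition 2.1 and (C1)–(C3) hold, but the hidden measure $\delta_b$ violates (C4).

Take $r_0=\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$ and $R_0=0$. Moving to $b$ with probability $\varepsilon$ and staying there for a mean time $1/\varepsilon$ costs $\varepsilon-1$. The infimum is $-1$, and it is not attained.

**Example 4.3.** Let $\rho=q=0$. For an irreducible recurrent chain on a countable space, Conditions 2.1 and 2.2 hold if and only if every set $\{g>\varepsilon\}$ is finite. Unless $g=0$, the sequence $g(x_t)$ does not tend to zero, and a fixed positive reward can be collected arbitrarily late.

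By contrast, if the $x_t$ are independent with a common atomless law, then (C3) forces $g=0$. For this chain, the sign restriction of [6] cannot be weakened by any envelope.

**Example 4.4.** Let $\{x_t\}$ be the simple symmetric random walk on $\mathbb Z$ started at $0$. Take $\rho=1$, so that the budget is $\mathrm E_{\mathrm Q}[\tau]\le K$. Then Conditions 2.1 and 2.2 hold if and only if
$$g(x)=o(x^2)\quad(|x|\to\infty)\qquad\text{and}\qquad\sum_{|x|\le L}q(x)=o(L)\quad(L\to\infty).\tag{4.1}$$
For terminal rewards, compare the continuous-time problem in [1].

Here (C3) and (C4) are vacuous, and (C1) means that $\sup_{\Lambda_K}\mu_o^\lambda(q\mathbf 1_{\{|x|>n\}})\to0$ as $n\to\infty$.

Assume (4.1). Wald's identity gives $\mathrm E_{\mathrm Q}[x_\tau^2]\le K$, which yields (C2). By (3.1), the summable sequence $\mu_o^\lambda(x)$, $x\ge0$, is convex and hence nonincreasing. Put $d_L=\mu_o^\lambda(L)-\mu_o^\lambda(L+1)\ge0$. Then $\sum_LLd_L\le K$, and
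$$\sum_{x>n}q(x)\mu_o^\lambda(x)=\sum_{L>n}d_L\sum_{n<x\le L}q(x)\le K\sup_{L>n}\frac1L\sum_{x=1}^Lq(x).$$
The negative half-line is treated in the same way. This gives (C1) and Condition 2.1.

Conversely, for $L^2\ge K$, consider the control that waits for the exit from $(-L,L)$ with probability $K/L^2$ and otherwise stops at once. It lies in $\Lambda_K$, and
$$\mu_\tau^\lambda(\pm L)=\frac K{2L^2},\qquad\mu_o^\lambda(x)=\frac{K(L-|x|)^+}{L^2}.$$
Substituting these measures in (C2) and (C1) gives (4.1).

## 5. Existence for the constrained stopping problem

We now prove the main theorem. Instead of the topology on strategic measures used in [6], we use almost everywhere convergence of densities. This retains reward that is collected later and later at the same states. Two lemmas are needed.

**Lemma 5.1.** *For every sequence of controls $\lambda_k$, there are finite mixtures $\lambda_k'$ of $\lambda_k,\lambda_{k+1},\dots$ whose running and stopped densities converge almost everywhere to those of a pair in $\mathcal A$.*

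**Lemma 5.2.** *Conditions (C2) and (C3) together are equivalent to*
$$\sup\{\mu_\tau^\lambda(g\mathbf 1_B):\lambda\in\Lambda_K,\ m(B)\le\delta\}\to0\quad\text{as }\delta\downarrow0.\tag{5.1}$$

*Proofs.* See Appendix A.

We also use the following published result.

**Simons's inequality** [16, Lemma 2]. *Let $(F_k)$ be a uniformly bounded sequence of real functions on a nonempty set $X$. Suppose that $\sum_ka_kF_k$ attains its supremum on $X$ whenever $a_k\ge0$ and $\sum_ka_k=1$. Then*
$$\sup_X\limsup_kF_k\ge\inf\Big\{\sup_XF:F\in\operatorname{conv}\{F_k\}\Big\}.$$

**Theorem 5.1.** *Under Condition 2.1, the following assertions are equivalent.*

(a) *Every feasible problem (P), with an arbitrary family of constraints, has an optimal control.*

(b) *Every feasible problem (P) with real-valued costs and at most one constraint besides the budget has an optimal control.*

(c) *Condition 2.2 holds.*

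*When they hold, the amended PLP of every feasible problem (P) has the same value as (P), and it has an optimal solution generated by an optimal control.*

*Proof.* Clearly (a) implies (b). The last statement follows from (a) and Corollary 3.1.

*(c) implies (a).* Let $V>-\infty$ be the value of (P). If $V=\infty$, every feasible control is optimal. Otherwise, take feasible controls $\lambda_k$ with $J_0(\lambda_k)\to V$. The mixtures of Lemma 5.1 are feasible and also form a minimizing sequence. We may therefore assume that the densities $(f_k,\varphi_k)$ of $\lambda_k$ converge almost everywhere to $(f,\varphi)$, with $(fm,\varphi m)\in\mathcal A$.

The sequences $qf_k$ and $g\varphi_k$ are bounded in $L^1(m)$. By (C1) and Lemma 5.2 they are uniformly integrable, so they converge in $L^1(m)$. Hence, for each $i$, the integrals of the negative parts of $r_i$ and $R_i$ converge. Fatou's lemma applies to the positive parts and to $\rho$. We obtain $\int\rho f\le K$ and
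$$\int r_if+\int R_i\varphi\le\liminf_kJ_i(\lambda_k)\qquad\text{for every }i\in\mathcal I\cup\{0\}.$$
Corollary 3.1 now gives a feasible control with cost at most $V$.

*(b) implies (C1)–(C3).* By Lemma 5.2, it suffices to prove (C1) and (5.1). Suppose that one of them fails. Then there are $\eta>0$ and sets $B_k$ with $m(B_k)\le2^{-k}$ such that the functions
$$F_k(\lambda)=\mu_o^\lambda(q\mathbf 1_{B_k})+\mu_\tau^\lambda(g\mathbf 1_{B_k})$$
satisfy $\sup_{\Lambda_K}F_k\ge\eta$. Replacing $B_k$ by $\bigcup_{l\ge k}B_l$, we may assume that the sets decrease to a null set.

Regard the $F_k$ as functions on the set of pairs generated by $\Lambda_K$. By Condition 2.1, they are uniformly bounded and decrease pointwise to $0$. Given weights $a_k$, put $\psi=\sum_ka_k\mathbf 1_{B_k}$. Maximizing $\sum_ka_kF_k$ is the problem (P) with $\mathcal I=\emptyset$, $r_0=-\psi q$ and $R_0=-\psi g$. By (b), the maximum is attained. Every element of $\operatorname{conv}\{F_k\}$ dominates some $F_k$, so Simons's inequality gives $0\ge\eta$, a contradiction.

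*(b) implies (C4).* Suppose that a hidden measure $\gamma$, carried by $A$ as in Definition 2.2, has $\gamma(\rho)<\infty$ and $\gamma(q)>0$. For $M\in\mathbb N$, let $\lambda_M$ stop at time
$$\sigma_C\wedge M\wedge\inf\{t:\rho(x_t)>M\}.$$
Its running measure is carried by $D$, has mass at most $M$, and gives $\rho$ an integral at most $M^2$.

The inflows $w_M$ of these controls increase to the inflow $w_\infty$ of the control that never stops. That control has running density $Gu>0$, so $[w_\infty]=C$ by (2.2). Hence $[w_M]\uparrow C$, and we can fix $M$ with $\gamma(q\mathbf 1_{[w_M]})>0$. Replace $A$ by $A\cap[w_M]$ and restrict $\gamma$ to this set. The restriction is still hidden, by Lemma 2.1(d). Rescale it so that $\gamma(\rho)\le K/2$.

Let $(\mu_o,\mu_\tau)$ be generated by using $\lambda_M$ with probability $\varepsilon$ and stopping at once otherwise. Its inflow $w$ satisfies $w\ge\varepsilon w_M$, so $A\subset[w]$. Adding $\gamma$ to $\mu_o$ does not change the inflow. By Theorem 3.1, the pair $(\mu_o+\gamma,\mu_\tau)$ is therefore generated by a control $\lambda^\varepsilon$. For small $\varepsilon$ this control lies in $\Lambda_K$. In particular, $\gamma(q)<\infty$ by Condition 2.1.

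Consider the problem with
$$r_0=\mathbf 1_D-q\mathbf 1_A,\qquad r_1=q\mathbf 1_A,\qquad R_0=R_1=0,\qquad j_1=\gamma(q).$$
For small $\varepsilon$, the control $\lambda^\varepsilon$ is feasible and $J_0(\lambda^\varepsilon)\le\varepsilon M-\gamma(q)$. Every feasible control satisfies $J_0(\lambda)\ge\mu_o^\lambda(D)-\gamma(q)$. The value is thus $-\gamma(q)$, and an optimal control must have $\mu_o^\lambda(D)=0$ and $\mu_o^\lambda(A)>0$.

However, if $\mu_o^\lambda(D)=0$, then the inflow is $u\mathbf 1_C$, which vanishes on $A$. Since $C\setminus A$ is absorbing, (2.2) gives $\mu_o^\lambda(A)=0$. So no optimal control exists, contrary to (b). ∎

Without a budget, the criterion simplifies, and it can be tested on unconstrained problems alone.

**Corollary 5.1.** *Let $\rho=0$ and assume Condition 2.1. The following assertions are equivalent.*

(a) *Every feasible problem (P) has an optimal control.*

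(b) *For every $\psi$ with $0\le\psi\le g$, some control maximizes $\mathrm E_{\mathrm Q}[\mathbf 1_{\{\tau<\infty\}}\psi(x_\tau)]$.*

(c) *The variables $\mathbf 1_{\{\tau<\infty\}}g(x_\tau)$ are uniformly integrable over all controls, and for each $\varepsilon>0$ the chain almost surely visits only finitely many distinct states of $\{g>\varepsilon\}$.*

*Proof.* Condition 2.1, applied to $\tau=\infty$, gives $\int q\,Gu<\infty$. This implies (C1), because running densities are bounded by $Gu$. It also implies $q=0$ on $C$, and hence (C4). So (c) implies (a) by Theorem 5.1. Clearly (a) implies (b). Finally, the above application of Simons's inequality, with $q=0$, uses only the problems in (b). Thus (b) implies (c). ∎

**Remark 5.1.** (a) For $q=g=\rho=0$, Conditions 2.1 and 2.2 hold trivially. By Corollary 3.2, an optimal control then also solves the PLP based on (3.1) alone. This recovers [6, Theorem 5.1], now for any family of constraints.

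(b) Condition 2.2 characterizes the solvability of a whole class of problems. A particular problem may be solvable when it fails. Under Condition 2.1 and (C4), the proof shows that uniform integrability of $qf_k$ and $g\varphi_k$ along one minimizing sequence suffices.

(c) The optimal control cannot always be chosen stationary, as Example 4.1 shows.

## Appendix A

### A.1. Proof of Lemma 2.1

(a) Put $A=\{z=\infty\}$. For every $n$ we have $nT\mathbf 1_A\le Tz\le z+\varphi$, so $T\mathbf 1_A=0$ outside $A$. For $C$, use $TGu\le Gu$.

(b) For $k\in\mathcal H$, a telescoping sum gives $\int(k-Sk)Gu\le\nu(k)<\infty$. Hence $Sk=k$ on $C$. Apply this to $h$ and to $h\wedge c$ for all rational $c>0$. For almost every $x\in C$ and every rational $c>h(x)$, we obtain
$$S(h\wedge c)(x)=h(x)=Sh(x).$$
Thus $h\le h(x)$ holds $S(\cdot\mid x)$-almost surely. Equality follows because $Sh(x)=h(x)$. For the second assertion, take $h=\mathbf 1_{E\setminus A}$.

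(c) Put $B=C\cap\{0<Gz<\infty\}$, $b=\mathbf 1_B/(1+Gz)$ and $H=\sum_tS^tb$. Then $H=b+SH$, and
$$\int(T^tz)H\le\int zH=\int b\,Gz\le1\qquad\text{for all }t.$$
So $H<\infty$ on $[z]\supset B$. Each $H\wedge n$ lies in $\mathcal H$, so $SH=H$ on $C$ by (b). Therefore $b=0$ on $B$, and $B$ is null.

(d) Let $z'=(z-Tz)\wedge1$ on $\{Tz<\infty\}$, and $z'=0$ elsewhere. Iterating $z\ge z'+Tz$ gives $z\ge Gz'$. On $\{z'>0\}\subset C$, part (c) then yields
$$\infty=Gz'=z'+TGz'\le1+Tz<\infty.$$
Hence $z'=0$, which gives $Tz=z$. ∎

### A.2. Proof of Lemma 3.1

For a set $B$, the function $h_B(x)=\mathrm P_x[\sigma_B<\infty]$ lies in $\mathcal H$ and equals $1$ on $B$. By the strong Markov property, every stopping time $\theta\le\sigma_B$ satisfies
$$\mathrm E[\mathbf 1_{\{\theta<\infty\}}h_B(x_\theta)]=\mathrm E[h_B(x_0)].\tag{A.1}$$

Put $v_0=v$ and $d_0=\varphi$, and define recursively
$$s_t=v_t\wedge d_t,\qquad c_t=v_t-s_t,\qquad v_{t+1}=Tc_t,\qquad d_{t+1}=d_t-s_t.$$
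Use the Markov rule $p_t=s_t/v_t$, with $p_t=1$ where $v_t=0$. By induction, $v_tm$ is the law of $x_t$ on $\{\tau\ge t\}$. So $f^*=\sum_tc_t$ and $\varphi^*=\sum_ts_t\le\varphi$.

(a) Let $F_n=\sum_{t\le n}c_t$ and $F_{-1}=0$. Then
$$F_n+\sum_{t\le n}s_t=v+TF_{n-1}.$$
Suppose that $F_{n-1}\le f$. Where $c_n=0$, we have $F_n=F_{n-1}\le f$. Where $c_n>0$, we have $\sum_{t\le n}s_t=\varphi<\infty$, so $F_n\le v+Tf-\varphi\le f$. By induction, $f^*\le f$.

(b) Taking $h=1$ shows that $\varphi$ is integrable. On $B=\{\varphi^*<\varphi\}$ we have $s_t<d_t$, and hence $c_t=0$, for all $t$. Therefore $\tau\le\sigma_B$ almost surely, and (A.1) gives
$$\int\varphi^*h_B=\int vh_B\ge\int\varphi h_B.$$
Since $h_B=1$ on $B$, the set $B$ is null. ∎

### A.3. Proof of Proposition 3.1

By (ii), $\varphi$ is integrable and $C_\infty=\{f=\infty\}$ is contained in $C$. By Lemma 2.1(a), $C_\infty$ is absorbing. Lemma 2.1(b) then shows that $C$ is the disjoint union of the three absorbing sets
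$$F=[w]\setminus C_\infty,\qquad [w]\cap C_\infty,\qquad C_0.$$

Put $y=f+\varphi$. Define $p=\varphi/y$ on $\{0<y<\infty\}$ and $p=0$ elsewhere. Then $(1-p)y=f$, and $py=\varphi$ outside $C_\infty$.

Write $T_pz=T((1-p)z)$ and $y^p=\sum_tT_p^tu$. The stationary rule $p$ has running density $(1-p)y^p$ and stopped density $py^p$. Moreover,
$$y^p=u+T_py^p,\qquad y\ge u+T_py.$$
Iterating the inequality gives $y^p\le y$. We show that this rule has the required densities on $D\cup F$, and then modify it on $C_\infty$.

*Step 1: $y^p=y$ on $D$.* This is the usual argument for transient chains; compare [17, Theorem 3.1]. On $D$ we have $y=u+Tf\le Gu<\infty$. Put $\delta=(y-y^p)\mathbf 1_D$. No mass passes from $C$ to $D$, so subtracting the two equations gives $\delta=T_p\delta$ on $D$. Hence
$$\delta\le T^n\delta\le T^nGu=\sum_{t\ge n}T^tu,$$
and the right-hand side tends to $0$ on $D$. Thus $\delta=0$. In particular, the rule $p$ has inflow $w$, and $\int w\le1$.

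*Step 2: every absorbing set $A\subset C$ satisfies*
$$\int_A\varphi\le\int_Aw.\tag{A.2}$$
Since $C\setminus A$ is absorbing, $h_A=\mathbf 1_A$ on $C$. Apply (A.1) to the rule $p$, with $\theta=\tau\wedge\sigma_C$. By Step 1,
$$\nu(h_A)=\int_D\varphi h_A+\int_Aw.$$
On the other hand, (ii) gives $\int_D\varphi h_A+\int_A\varphi\le\nu(h_A)$. This proves (A.2). In particular, $\varphi=0$ on $C_0$.

*Step 3: $y^p=y$ on $F$.* Let $k(x)$ be the probability that the rule $p$, started at $x$, never stops. Then $k=(1-p)Sk$, so $1-k\in\mathcal H$. By Lemma 2.1(b), $Sk=k$ on $C$. Consequently $pk=0$ on $C$, and $N=F\cap\{k>0\}$ is an absorbing set on which $p=0$.

Mass entering $N$ is therefore never stopped, so $y^p\ge G(w\mathbf 1_N)$. But $y^p\le y<\infty$ on $F$. Lemma 2.1(c) now forces $w=0$ on $N$.

An absorbing set $A\subset F$ can be entered only at time $\sigma_C$. The strong Markov property at that time gives
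$$\int_Apy^p=\int_Aw(1-k)=\int_Aw.\tag{A.3}$$
Put $\delta=(y-y^p)\mathbf 1_F$. Taking $A=F$ in (A.2) and (A.3) yields $\int_Fpy\le\int_Fpy^p$, so $p\delta=0$. On $F$ we then have
$$y\ge u+T_py\ge y^p+T_p\delta=y^p+T\delta.$$
Outside $F$ we have $T\delta=0$. Thus $T\delta\le\delta$, and $A=\{\delta>0\}$ is absorbing. Since $p=0$ on $A$, (A.3) gives $w=0$ on $A$. The absorbing set $[w]\setminus A$ therefore contains $\{w>0\}$. By the minimality of $[w]$, the set $A$ is null.

*Step 4: the set $C_\infty$.* Put $v=w\mathbf 1_{C_\infty}$. Both $C_\infty$ and $C\setminus C_\infty$ are absorbing, so $[v]=[w]\cap C_\infty$. On this set $Gv=\infty$, by Lemma 2.1(c). Choose integers $n_l$, $l\ge1$, such that
$$m\Big([v]\cap\Big\{\sum_{t<n_l}T^tv\le4^l\Big\}\Big)\le2^{-l}.$$
By the Borel–Cantelli lemma,
$$\sum_{l\ge1}2^{-l}\sum_{t<n_l}T^tv=\infty\quad\text{on }[v].\tag{A.4}$$

Let $v'=\sum_l2^{-l}T^{n_l}v$ and $h\in\mathcal H$. By Lemma 2.1(b), $\int v'h=\int vh$, and each set $C_\infty\cap\{h>c\}$ is absorbing. Apply (A.2) to these sets and integrate over $c>0$. This gives
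$$\int\varphi\mathbf 1_{C_\infty}h\le\int vh=\int v'h.$$
By Lemma 3.1(b), some Markov rule started from $v'm$ has stopped density $\varphi\mathbf 1_{C_\infty}$.

Now define a control as follows. Use the rule $p$ unless the chain reaches $C_\infty$, which can first happen only at time $\sigma_C$. In that case, wait for an independent number of steps, equal to $n_l$ with probability $2^{-l}$. Then apply the Markov rule just obtained, with its clock restarted.

The densities on $D\cup F$ are unchanged. On $C_\infty$, the stopped density is $\varphi$. On $[w]\cap C_\infty$, the running density is infinite by (A.4). On $C_0$, both densities vanish by (2.2). This is the required control.

*Step 5: the remainder.* Since $u\le w$ on $C$, we have $\nu(C_0)=0$. The set $C_0$ is absorbing and $\varphi=0$ there, so (i) gives $T(f\mathbf 1_{C_0})\le f\mathbf 1_{C_0}$. Equality holds by Lemma 2.1(d). Thus $f\mathbf 1_{C_0}m$ is hidden. ∎

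### A.4. Proof of Lemma 5.1

The first part is the argument of [3, Lemma A1.1], written so as to allow infinite values. Regard the two densities of $\lambda_k$ as one function $\xi_k:E\times\{0,1\}\to[0,\infty]$, and give this space one copy of $m$ on each component. The numbers
$$a_n=\inf\Big\{\int e^{-\xi}:\xi\in\operatorname{conv}\{\xi_k:k\ge n\}\Big\}$$
increase to a finite limit. Choose $\zeta_n$ in the $n$th convex hull with $\int e^{-\zeta_n}\le a_n+1/n$. For $l\ge n$,
$$\int\big(e^{-\zeta_n/2}-e^{-\zeta_l/2}\big)^2=\int e^{-\zeta_n}+\int e^{-\zeta_l}-2\int e^{-(\zeta_n+\zeta_l)/2}\le a_l-a_n+\frac2n.$$
Hence $e^{-\zeta_n/2}$ is Cauchy in $L^2$, and a subsequence of $(\zeta_n)$ converges almost everywhere in $[0,\infty]$. This gives mixtures whose densities $(f_k,\varphi_k)$ converge to some $(f,\varphi)$.

We check the hypotheses of Proposition 3.1. Fatou's lemma gives (ii). It also gives $f+\varphi\ge u+Tf$, since $f_k+\varphi_k=u+Tf_k$.

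For equality on $D$, put $z_k=(Gu-f_k)\mathbf 1_D$ and $z=(Gu-f)\mathbf 1_D$. On $D$,
$$Tf_k+Tz_k=TGu=Tf+Tz<\infty.$$
Since $\liminf Tz_k\ge Tz$, we get $\limsup Tf_k\le Tf$ on $D$. So (i) holds. Proposition 3.1 and Theorem 3.1(a) show that $(fm,\varphi m)\in\mathcal A$. ∎

### A.5. Proof of Lemma 5.2

Assume (C2) and (C3). As in the proof of Theorem 5.1, it suffices to show that $\sup_{\Lambda_K}\mu_\tau^\lambda(g\mathbf 1_{B_k})\to0$ whenever the sets $B_k$ decrease to a null set.

Fix $\varepsilon,L,M>0$, and consider the random set
$$X_M=\Big\{x_t:\ t\in\mathbb N,\ g(x_t)>\varepsilon,\ \sum_{s<t}\rho(x_s)\le M\Big\}.$$
If $\sum_s\rho(x_s)=\infty$, only finitely many times contribute to $X_M$. Otherwise (C3) applies. So $X_M$ is almost surely finite. It also almost surely avoids $\bigcap_kB_k$, and therefore $\mathrm P_\nu[X_M\cap B_k\ne\emptyset]\to0$.

For $\lambda\in\Lambda_K$, Markov's inequality gives $\mathrm Q[\sum_{t<\tau}\rho(x_t)>M]\le K/M$. Hence
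$$\mu_\tau^\lambda(g\mathbf 1_{B_k})\le\varepsilon+\mu_\tau^\lambda(g\mathbf 1_{\{g>L\}})+L\Big(\frac KM+\mathrm P_\nu[X_M\cap B_k\ne\emptyset]\Big).$$
Take the supremum over $\Lambda_K$. Then let $k\to\infty$, $M\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order. This proves (5.1).

Conversely, assume (5.1). Then (C2) holds, because $m(\{g>L\})\to0$.

Suppose that (C3) fails. Then there are $\varepsilon>0$ and $M\ge K$ such that, with $X=\{x_t:t\in\mathbb N\}\cap\{g>\varepsilon\}$, the event
$$H=\Big\{X\text{ is infinite},\ \sum_t\rho(x_t)\le M\Big\}$$
has probability $a>0$.

Since $E$ is a Borel space, it has finite partitions $\mathcal P_n$, each refining the previous one, that eventually separate any two points. Let $Z_n$ be the number of cells of $\mathcal P_n$ that meet $X$. Then $Z_n\to\infty$ exactly when $X$ is infinite. Given $\delta\in(0,1)$, choose $n$ such that
$$\mathrm E_\nu[\mathbf 1_H(1-\delta)^{Z_n}]\le\delta.$$

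Select each cell of $\mathcal P_n$ independently with probability $\delta$. Let $B$ be the intersection of $\{g>\varepsilon\}$ with the union of the selected cells. Averaged over the selection, the quantity
$$m(B)+\mathrm P_\nu[H\cap\{\sigma_B=\infty\}]$$
is at most $2\delta$. Fix a selection for which it is at most $2\delta$.

Consider the control that, with probability $K/M$, stops at
$$\sigma_B\wedge\inf\Big\{t:\sum_{s\le t}\rho(x_s)>M\Big\},$$
and otherwise stops at once. It lies in $\Lambda_K$, and it satisfies
$$\mu_\tau^\lambda(g\mathbf 1_B)\ge\frac KM\,\varepsilon\,(a-2\delta),\qquad m(B)\le2\delta.$$
Letting $\delta\downarrow0$ contradicts (5.1). ∎
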